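# Comparison-Based Search and Submodular Functions: Ratio 1/2 − ε in the Unconstrained Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most evolutionary algorithms use the fitness function only to ask which of two solutions is better. Friedrich, Göbel, Quinzan and Wagner showed that this suffices to approximate the unconstrained maximum of any non-negative submodular function within almost $1/3$. The optimal ratio is $1/2$, but the known algorithms that attain it compute with function values.

We show that the values are not needed. For every fixed $\varepsilon>0$, a restarted two-parent algorithm finds a $(1/2-\varepsilon)$-approximation with $O(n)$ comparisons. The hidden constant is $2^{\mathrm{poly}(1/\varepsilon)}$. Both the threshold $1/2$ and the linear dependence on $n$ are optimal. In contrast, from a worst-case initial solution, no mutation operator lets the (1+1) EA exceed $1/3$ by a constant in subexponential time, even if the operator adapts to past successes.

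Finally, we consider the Gaussian mutual information, one of the applications of Friedrich et al. If the covariance matrix is given and there is no constraint, we obtain the ratio $0.637>1-1/e$ in randomized polynomial time. This result uses a recent counting algorithm of Chen and Liu.

## 1 Introduction

The selection step determines what an evolutionary algorithm (EA) learns about its fitness function. Elitist, tournament and truncation selection only compare solutions. An EA that uses them behaves identically on $f$ and on any increasing transformation of $f$. This invariance can be costly: Doerr and Winzen [10] give problems that need far more queries when only rankings are revealed. We ask whether it costs anything in *approximation quality*.

Submodular functions are a natural test case. Friedrich and Neumann [15] prove approximation guarantees for EAs on monotone and on symmetric submodular functions. Qian et al. [21] study a multi-objective EA on the unconstrained problem and obtain a ratio close to $1/3$. Friedrich, Göbel, Quinzan and Wagner [14] reach the same ratio with the (1+1) EA and a heavy-tailed mutation operator. These algorithms imitate the local search of Feige et al. [12].

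Algorithms that read function values do better. Feige et al. [12] obtain $2/5$, and they prove that any constant above $1/2$ needs exponentially many queries. Dobzinski and Mor [9] approach $2/5$ by recursive local search. Buchbinder et al. [6] attain $1/2$ with the randomized double greedy algorithm, which accepts an element with probability $a/(a+b)$. Here $a$ and $b$ are marginal values at two distant solutions, and comparisons do not determine their quotient. Balcan et al. [3] study comparisons of submodular functions in a learning setting. We know of no earlier efficient comparison-based algorithm whose ratio approaches $1/2$ on all non-negative submodular functions.

#### Optimization with Comparisons Only

Our main result (Theorem 1) is that $2^{\mathrm{poly}(1/\varepsilon)}\,n$ comparisons suffice for a $(1/2-\varepsilon)$-approximation of the unconstrained problem.

We run double greedy on a constant number of random batches, as in the parallel algorithms of Chen et al. [7] and Ene et al. [11]. The new step is to recover the marginal values of a batch from comparisons, up to a *constant* number of unknown scalars. We rank the elements, merge those of similar rank, rank the merged groups, and repeat. The number of rounds grows with $n$, but the errors caused by non-linearity telescope. The remaining scalars are drawn at random, and a constant number of restarts finds suitable ones.

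This is a result on what comparisons can achieve, and its constant is far too large for practical use. The algorithm is non-elitist within a run, and it treats zeros and ones differently.

Section 4 gives two complementary bounds. Every constant ratio above $1/4$ needs $\Omega(n)$ comparisons. Moreover, the guarantee in [14] holds from any initial solution, and in this form no other mutation operator improves on it.

#### Mutual Information

Friedrich et al. [14] also use their operator to maximize the mutual information between a set of Gaussian variables and its complement. This function is symmetric and submodular. Hence a random set gives the ratio $1/2$ without constraints [12], and Feldman [13] obtains $0.432$ under a cardinality constraint. Krause et al. [19] prove a ratio of $1-1/e$ up to an additive error, assuming that the function is almost monotone on small sets.

In Section 5 we show that the threshold $1/2$ does not apply here. Given any positive definite covariance matrix, we approximate the unconstrained problem within $0.637$ (Theorem 6). The proof bounds the mutual information from both sides in terms of a single cut function. Table 1 summarizes the results.

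| Objective | Access | Ratio | Cost | Reference |
|---|---|---|---|---|
| non-negative submodular | comparisons | $1/3-\varepsilon/n$ | $O(\frac1\varepsilon n^3\log\frac n\varepsilon+n^\beta)$ | [14] |
| non-negative submodular | values | $1/2$ | $O(n)$ | [6] |
| non-negative submodular | comparisons | $1/2-\varepsilon$ | $2^{\mathrm{poly}(1/\varepsilon)}\,n$ | Theorem 1 |
| Gaussian mutual information | none | $1/2$ | one random set | [12] |
| Gaussian mutual information | covariance matrix | $0.637$ | polynomial time | Theorem 6 |

*Table 1. Guarantees for unconstrained maximization. The parameter $\beta>1$ is the power-law exponent of the operator in [14].*

## 2 Preliminaries

### 2.1 Comparison-based algorithms.

Let $V$ be a set of size $n$ and let $f:2^V\to\mathbb R_{\ge0}$. A *comparison* of $S,S'\subseteq V$ reveals the sign of $f(S)-f(S')$. An algorithm is *comparison-based* if it has no other access to $f$.

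The (1+1) EA is an example. It keeps one solution, mutates it, and accepts the offspring unless the offspring is worse.

### 2.2 Submodular functions.

We write $\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$ and $x^+=\max\{x,0\}$. A function $f$ is *submodular* if $\partial_if(S)\ge\partial_if(S')$ for all $i$ and all $S\subseteq S'$. We use the following special case of Lemma 2.3 in Feige et al. [12].

**Lemma 1.** Let $f$ be non-negative and submodular. Let $C'$ arise from $C\subseteq V$ by flipping each bit independently with probability $\delta$. Then $\mathbb E[f(C')]\ge(1-\delta)^2f(C)$.

We measure non-linearity as follows.

**Definition 1.** Let $g:2^Q\to\mathbb R$ be submodular with $g(\emptyset)=0$. The *defect* of $g$ is
$$d(g)=\sum_{i\in Q}\big(\partial_ig(\emptyset)-\partial_ig(Q)\big).$$

Every term of this sum is non-negative. Adding the elements of $A\subseteq Q$ one at a time gives
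$$\sum_{i\in A}g(\{i\})-d(g)\le g(A).\tag{1}$$
Submodularity also gives $g(A\cup B)\le g(A)+g(B)$ for disjoint $A$ and $B$. We refer to this as subadditivity.

### 2.3 Hoeffding's inequality.

**Lemma 2 (Hoeffding [17]).** Draw $m$ elements without replacement from a set in which a fraction $s$ is marked. The marked fraction of the sample is at least $s+\lambda$ with probability at most $e^{-2m\lambda^2}$, for all $\lambda>0$.

## 3 Unconstrained Maximization with Comparisons

In this section $f$ is non-negative and submodular, $C$ is a maximizer of $f$, and $\mathrm{OPT}=f(C)$. The algorithm has one integer parameter $L\ge4$. We set
$$\gamma=1/L,\qquad \delta=1/\sqrt L,\qquad T=L^2,\qquad N=\max\{L^3,s_0\},\qquad M=2NL.$$
Here $s_0$ is an absolute integer constant such that $1+2s^{1/3}\ln s\le s/8$ for all $s>s_0$.

### 3.1 Recovering marginal values.

The next lemma reduces a vector of marginal values to $N$ unknown scalars, whatever its length. Each round of the procedure uses the geometric blocks that Birgé [4] introduced for monotone densities.

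**Lemma 3.** Let $g:2^Q\to\mathbb R$ be submodular with $g(\emptyset)=0$, and let $v_i=g(\{i\})^+$. There is a deterministic procedure $\mathsf{Calibrate}(g)$ that makes $O(L|Q|)$ comparisons and returns vectors $\pi^1,\dots,\pi^N\in\mathbb R^Q$ with the following properties. Each $\pi^j$ is a probability vector or zero, and there exist $w_1,\dots,w_N\ge0$ with $\sum_jw_j\le\|v\|_1$ and
$$\Big\|v-\sum_jw_j\pi^j\Big\|_1\le6\gamma\|v\|_1+d(g).$$

*Proof.* The procedure maintains disjoint *groups* $G\subseteq Q$ with $g(G)>0$, each with a probability vector $\pi^G$. Let $P=\{i:g(\{i\})>0\}$. The initial groups are the singletons of $P$, with their unit vectors. While the number $s$ of groups exceeds $N$, the procedure performs the following round.

1. Set $\eta=\gamma$ in the first round, and $\eta=s^{-1/3}$ in later rounds.
2. Rank the groups by decreasing $g$-value. Cut the ranks into consecutive blocks, so that a block starting at rank $r$ has $\lceil\eta r\rceil$ members. The last block may be shorter.
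3. Replace the groups of each block by their union. The vector of the union is the unweighted average of their vectors.
4. Discard every new group $G$ with $g(G)\le g(\emptyset)$.

The procedure returns the vectors of the final groups, padded with zero vectors. We take the $g$-values of these groups as the numbers $w_j$, padded with zeros. The procedure does not know these numbers.

*(Rounds.)* The starting ranks of the blocks grow by a factor of at least $1+\eta$. A round therefore leaves at most $1+2\eta^{-1}\ln s$ groups. Hence each round after the first divides $s$ by at least $8$, and from the second round on $\eta$ at least doubles each time. All rounds have $\eta\le\gamma$, because $s>L^3$. So the values of $\eta$ sum to at most $3\gamma$.

*(Comparisons.)* The first round needs only the blocks, and not the order inside them. We split them off from last to first by linear-time selection [5]. The input sizes are bounded by a geometric sequence with ratio $1+\gamma$, so this takes $O(L|Q|)$ comparisons. Afterwards there are at most $\min\{|Q|,\,1+2L\ln|Q|\}$ groups. Sorting them in all later rounds takes $O(L\log^2|Q|)=O(L|Q|)$ comparisons.

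*(Error.)* We follow the vector $\sum_Gg(G)\pi^G$, which starts at $v$. We also follow the total value $\sum_Gg(G)$. It starts at $\|v\|_1$ and never increases, by subadditivity.

Fix a round, and let $c_1\ge\dots\ge c_s>0$ be the values of the groups. Consider a block $B$ of ranks, with union $G$ and with $\sigma=\sum_{r\in B}c_r$. Subadditivity gives $g(G)^+\le\sigma$. Steps 3 and 4 on this block therefore move the vector, in the $\ell_1$-norm, by at most
$$\sum_{r\in B}\Big|c_r-\frac{g(G)^+}{|B|}\Big|\le\sum_{r\in B}\Big|c_r-\frac{\sigma}{|B|}\Big|+\big(\sigma-g(G)^+\big).\tag{2}$$

The first term on the right vanishes if $|B|=1$. Otherwise $|B|\le2\eta r$ for all $r\in B$, and the term is at most
$$|B|\Big(\max_{r\in B}c_r-\min_{r\in B}c_r\Big)\le2\eta\sum_{r:\;r,\,r+1\in B}r\,(c_r-c_{r+1}).$$
We have $\sum_{r<s}r(c_r-c_{r+1})\le\sum_rc_r\le\|v\|_1$. So the first terms contribute at most $2\eta\|v\|_1$ in this round, and at most $6\gamma\|v\|_1$ overall.

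The second term in (2) is the decrease of the total value caused by the block. Summed over all blocks and rounds, these terms equal $\|v\|_1-\sum_jw_j$. The final groups and the discarded groups together partition $P$, and the discarded ones have non-positive values. Subadditivity and (1) give
$$\sum_jw_j\ge g(P)\ge\|v\|_1-d(g).$$
So the second terms contribute at most $d(g)$. ∎

### 3.2 The algorithm.

Algorithm 1 keeps two parents $X\subseteq Y$. We call the elements of $Y\setminus X$ *open*. Each generation makes the parents agree on a batch of open elements, using a biased uniform crossover with mutation.

> **Algorithm 1** (one run).
>
> 1. Independently for each $i\in V$, put $i$ in both parents with probability $\delta$, in neither parent with probability $\delta$, and only in $Y$ otherwise.
> 2. Give each open element an independent uniform label in $\{1,\dots,T\}$.
> 3. For $t=1,\dots,T$, let $Q$ be the set of elements with label $t$, and do the following.
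>    - For $A\subseteq Q$ define $g_X(A)=f(X\cup A)-f(X)$ and $g_Y(A)=f(Y\setminus A)-f(Y)$.
>    - Let $(\pi^1,\dots,\pi^N)=\mathsf{Calibrate}(g_X)$ and $(\pi^{N+1},\dots,\pi^{2N})=\mathsf{Calibrate}(g_Y)$.
>    - Draw $z\in\{0,\dots,M\}^{2N}$ uniformly. Set $\hat a=\sum_{j\le N}z_j\pi^j$ and $\hat b=\sum_{j>N}z_j\pi^j$.
>    - For $i\in Q$ let $p_i=\hat a_i/(\hat a_i+\hat b_i)$, where $0/0=1/2$.
>    - Independently for each $i\in Q$, choose a bit. With probability $\gamma$ it *mutates to* $1$, and with probability $\gamma$ it *mutates to* $0$. Otherwise it is $1$ with probability $p_i$.
>    - Add the elements with bit $1$ to $X$, and remove those with bit $0$ from $Y$.
> 4. Return $X$, which now equals $Y$.

Both $g_X$ and $g_Y$ are submodular, and a comparison for either of them is a comparison for $f$. By Lemma 3, a run makes $O(Ln)$ comparisons.

For the analysis we single out one value of $z$ in each generation. Let $w_1,\dots,w_{2N}$ be the numbers from Lemma 3 for the two calls, and let $W$ be their sum. We call $z$ *correct* if $z_j=\lfloor Mw_j/W\rfloor$ for all $j$. If $W=0$, we call $z=0$ correct. The *guided run* is Algorithm 1 with the correct $z$ in every generation.

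### 3.3 Analysis of the guided run.

For an open element $i$, let
$$a_i=\partial_if(X),\qquad b_i=-\partial_if(Y),\qquad m_i=a_i^++b_i^+.$$
By submodularity $a_i+b_i\ge0$, and hence $|a_i|,|b_i|\le m_i$. None of the three quantities increases while $i$ is open. Let $m_i^0$ be the value of $m_i$ after Step 1, and let $m^0$ be the sum of these values over all open elements.

We use the potential of Buchbinder et al. [6],
$$\Psi=f(O)+\tfrac12\big(f(X)+f(Y)\big),\qquad\text{where } O=(C\cup X)\cap Y.$$

**Lemma 4.** Consider a generation of the guided run, conditioned on $X$, $Y$ and $Q$. Let $m=\sum_{i\in Q}m_i$ and $d=d(g_X)+d(g_Y)$. The expected change of $\Psi$ is at least $-16\gamma m-\frac52d$.

*Proof.* Element $i$ receives the bit $1$ with probability $q_i=\gamma+(1-2\gamma)p_i$. By (1), the expected change of $f(X)+f(Y)$ is at least $\sum_{i\in Q}\big(q_ia_i+(1-q_i)b_i\big)-d$.

We update $O$ one element at a time. All intermediate sets lie between the old $X$ and the old $Y$. So adding an element $i\notin C$ loses at most $b_i$, and removing an element $i\in C$ loses at most $a_i$. The expected change of $\Psi$ is therefore at least $\sum_{i\in Q}h_i(q_i)-d/2$, where
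$$h_i(q)=\tfrac12\big(qa_i+(1-q)b_i\big)-\max\{qb_i,\,(1-q)a_i\}.$$

If $m_i=0$, then $h_i$ vanishes. Otherwise let $p_i^*=a_i^+/m_i$. We have $h_i(p_i^*)\ge0$:

- If $a_i,b_i>0$, then $h_i(p_i^*)=(a_i-b_i)^2/(2m_i)$.
- If $b_i\le0$, then $p_i^*=1$ and $h_i(1)=a_i/2>0$. The case $a_i\le0$ is symmetric.

The function $h_i$ is $2m_i$-Lipschitz, and $|q_i-p_i|\le\gamma$. In all cases this gives
$$h_i(q_i)\ge-2\gamma m_i-2\,|m_ip_i-a_i^+|.$$

Let $\kappa=W/M$. Since $p_i\hat b_i=(1-p_i)\hat a_i$, we have
$$|m_ip_i-a_i^+|=\big|p_i(b_i^+-\kappa\hat b_i)-(1-p_i)(a_i^+-\kappa\hat a_i)\big|\le|a_i^+-\kappa\hat a_i|+|b_i^+-\kappa\hat b_i|.$$
The correct $z$ satisfies $|w_j-\kappa z_j|\le\kappa$ for all $j$, and $2N\kappa=\gamma W\le\gamma m$. By Lemma 3, the right-hand sides thus sum to at most $7\gamma m+d$ over $i\in Q$. Altogether the expected change is at least
$$-2\gamma m-2(7\gamma m+d)-d/2=-16\gamma m-\tfrac52d.\qquad∎$$

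A single batch can have a large defect. The mutations ensure that this is rare.

**Lemma 5.** Conditioned on Step 1, the expected sum of $d(g_X)+d(g_Y)$ over all generations of the guided run is at most $4\gamma m^0$.

*Proof.* Fix an element $i$ that is open after Step 1. Consider the auxiliary guided run in which $i$ gets no label and stays open. Let $X_t$ be its lower parent before generation $t$, and let $Q_t$ be its batch in generation $t$.

If $i$ has label $t$ in the actual guided run, then the two runs agree before generation $t$. The expected contribution of $i$ to the sum of the defects $d(g_X)$ is therefore
$$\frac1T\sum_{t=1}^T\mathbb E\big[\partial_if(X_t)-\partial_if(X_t\cup Q_t)\big].\tag{3}$$
All sets in (3) lie between the two initial parents. On such sets, $\partial_if$ ranges over an interval of length at most $m_i^0$.

Let $t+L\le T+1$, and condition on the auxiliary run before generation $t$. Each open element other than $i$ lies in $Q_t$ independently with probability $1/(T-t+1)$. Let $R$ be the set of elements that mutate to $1$ in generations $t,\dots,t+L-1$. Each open element other than $i$ lies in $R$ independently with probability
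$$\frac{L\gamma}{T-t+1}=\frac1{T-t+1}.$$
So $R$ and $Q_t$ have the same conditional distribution. Moreover, $X_t\cup R\subseteq X_{t+L}$. With $\alpha_t=\mathbb E[\partial_if(X_t)]$, submodularity gives
$$\mathbb E[\partial_if(X_t\cup Q_t)]=\mathbb E[\partial_if(X_t\cup R)]\ge\alpha_{t+L}.$$

The terms of the sum in (3) with $t+L\le T+1$ thus add up to at most $\sum_t(\alpha_t-\alpha_{t+L})\le Lm_i^0$. Each of the other $L-1$ terms is at most $m_i^0$. Hence (3) is at most $2Lm_i^0/T=2\gamma m_i^0$.

The same argument, with the mutations to $0$, bounds the contribution of $i$ to the defects $d(g_Y)$. We conclude by summing over $i$. ∎

It remains to control the initial marginal values.

**Lemma 6.** We have $\mathbb E[m^0]\le2\,\mathrm{OPT}/\delta$.

*Proof.* Consider $X$ and $Y$ after Step 1, and let $P=\{i\in X:\partial_if(X)>0\}$. By submodularity and non-negativity,
$$\sum_{i\in P}\partial_if(X)\le f(X)-f(X\setminus P)\le\mathrm{OPT}.$$
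The event $i\in X$ has probability $\delta$ and is independent of $\partial_if(X)$. Taking expectations gives $\delta\sum_{i\in V}\mathbb E[(\partial_if(X))^+]\le\mathrm{OPT}$.

The same argument for the function $S\mapsto f(V\setminus S)$ and the set $V\setminus Y$ gives $\delta\sum_{i\in V}\mathbb E[(-\partial_if(Y))^+]\le\mathrm{OPT}$. The two bounds imply the claim. ∎

### 3.4 Comparisons are sufficient.

**Theorem 1.** Let $0<\varepsilon<1/2$. There is a comparison-based algorithm that makes at most $2^{\mathrm{poly}(1/\varepsilon)}\,n$ comparisons and has the following guarantee. For every non-negative submodular $f:2^V\to\mathbb R_{\ge0}$, with probability at least $1-\varepsilon$ it returns a set $S$ with
$$f(S)\ge\Big(\frac12-\varepsilon\Big)\max_{C\subseteq V}f(C).$$

*Proof.* Let $L=\lceil(54/\varepsilon)^2\rceil$. We first consider the guided run. After Step 1, the set $O$ arises from $C$ by flipping each bit independently with probability $\delta$. By Lemma 1, the initial potential has expectation at least $(1-2\delta)\mathrm{OPT}$.

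By Lemmas 4, 5 and 6, the expected total loss of potential is at most
$$\big(16\gamma+\tfrac52\cdot4\gamma\big)\,\mathbb E[m^0]\le\frac{52\gamma}{\delta}\,\mathrm{OPT}.$$
At the end $O=X=Y$, so $\Psi=2f(X)$. Hence
$$\mathbb E[f(X)]\ge\Big(\frac12-\frac{27}{\sqrt L}\Big)\mathrm{OPT}\ge\Big(\frac12-\frac\varepsilon2\Big)\mathrm{OPT}.$$
Since $f(X)\le\mathrm{OPT}$, the guided run returns a $(1/2-\varepsilon)$-approximation with probability at least $\varepsilon/2$.

Now consider an ordinary run, and fix all its randomness except the vectors $z$. Exactly one sequence of these vectors is correct in every generation. This sequence has probability $(M+1)^{-2NT}$, whatever the fixed randomness is. So an ordinary run succeeds with probability at least
$$\theta=\frac\varepsilon2\,(M+1)^{-2NT}=2^{-\mathrm{poly}(1/\varepsilon)}.$$
We perform $\lceil\theta^{-1}\ln(1/\varepsilon)\rceil$ independent runs and keep the best result. Each run costs $O(Ln)$ comparisons, including the one with the best result so far. ∎

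The parameter $L$ can be removed by a heavy-tailed choice, in the manner of Antipov et al. [2]. Before each run, draw $L\ge4$ with probability proportional to $L^{-3}$. A run then makes $O(n)$ comparisons in expectation, and it uses any given $L$ with constant probability. For every fixed $\varepsilon$, this single algorithm finds a $(1/2-\varepsilon)$-approximation after $O(n)$ expected comparisons.

## 4 Lower Bounds

The constant $1/2$ in Theorem 1 cannot be increased, even with access to values [12]. We now consider the number of comparisons and the role of the mutation operator.

### 4.1 Linearly many comparisons are necessary.

**Theorem 2.** Let $n$ be even and $\varepsilon>0$. Suppose that a comparison-based algorithm makes at most $q$ comparisons and, on every directed cut function, returns a $(1/4+\varepsilon)$-approximation with probability at least $1/2$. Then $3^q\ge\frac12e^{\varepsilon^2n/4}$.

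*Proof.* Choose $C$ uniformly among the sets of size $n/2$. Let $f$ be the cut function of the directed graph with all arcs from $C$ to $V\setminus C$. Fix a set $S$ of size $sn$, and write $|S\cap C|=(s+\Delta)n/2$. Then
$$f(S)/\mathrm{OPT}=(s+\Delta)(1-s+\Delta)\le(1/2+\Delta)^2,\qquad|\Delta|\le1/2.$$
A $(1/4+\varepsilon)$-approximation thus needs $\Delta\ge\varepsilon/2$. By Lemma 2, this has probability at most $e^{-\varepsilon^2n/4}$. With its random bits fixed, the algorithm has at most $3^q$ possible outputs. A union bound gives the claim. ∎

### 4.2 Mutation alone does not suffice from a worst-case start.

We allow any mutation operator. It may be biased, have memory, and depend on which earlier offspring were accepted, but it has no other access to $f$. The proof combines the tight example for local search with the hidden-partition method, both from Feige et al. [12].

**Theorem 3.** Let $\varepsilon>0$, let $n$ be a multiple of $4$, and let $S_0\subseteq V$ have size $n/2$. For every mutation operator there is a non-negative submodular function $f$ with $f(S_0)\le(1/3+2\varepsilon)\mathrm{OPT}$ such that the following holds. The (1+1) EA started at $S_0$ stays there for $e^{\varepsilon^2n/16}$ steps, with probability at least $1-2e^{-\varepsilon^2n/16}$.

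*Proof.* Split $S_0$ uniformly into halves $V_1,V_2$, and split $V\setminus S_0$ uniformly into halves $V_3,V_4$. With $x_j=|S\cap V_j|/|V_j|$, define
$$f(S)=x_1(1-x_2)+x_2(1-x_3)+x_3(1-x_2)+x_3(1-x_4)+\varepsilon(2+x_1+x_2-x_3-x_4).$$
This is a directed cut function plus a non-negative affine function. We have $f(S_0)=1+4\varepsilon$ and $f(V_1\cup V_3)\ge3$.

Suppose that $S\ne S_0$ arises from $S_0$ by flipping a fraction $y_j$ of each $V_j$. Then
$$f(S)-f(S_0)=2y_2y_3-y_1y_2-y_3y_4-\varepsilon\sum_jy_j\le y_2(y_2-y_1)+y_3(y_3-y_4)-\varepsilon\sum_jy_j.$$
This is negative unless $y_2-y_1\ge\varepsilon$ or $y_3-y_4\ge\varepsilon$. For fixed $S$, Lemma 2 bounds the probability of this event by $2e^{-\varepsilon^2n/8}$.

Fix the random bits of the operator. Consider the offspring it generates if all those different from $S_0$ are rejected. This sequence does not depend on the partition. A union bound over its first $e^{\varepsilon^2n/16}$ members proves the probability bound for a random partition. Hence the bound holds for some partition. ∎

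Theorem 3 makes no claim about a uniformly random initial solution.

## 5 Gaussian Mutual Information

Let $\Sigma$ be a rational positive definite matrix indexed by $V$. We denote its principal submatrices by $\Sigma_S$. For a Gaussian vector with covariance $\Sigma$, the mutual information between the coordinates in $S$ and the remaining ones is
$$\mathsf{MI}(S)=\frac12\ln\frac{\det\Sigma_S\,\det\Sigma_{V\setminus S}}{\det\Sigma}.$$
In this section $\Sigma$ is given and $\mathrm{OPT}=\max_{S\subseteq V}\mathsf{MI}(S)$. By symmetry, this also covers a constraint $|S|\le k$ with $k\ge\lfloor n/2\rfloor$.

### 5.1 A cut function bounds the mutual information.

The matrix $K=(\Sigma-I)(\Sigma+I)^{-1}$ is symmetric and has spectral norm $\|K\|<1$. We define
$$\mathrm{cut}(S)=\sum_{i\in S,\;j\notin S}2K_{ij}^2,\qquad u=-\frac12\ln\det(I-K^2)=\ln\frac{\det(I+\Sigma)}{2^n\sqrt{\det\Sigma}}.$$
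The standard matrix facts in the next proof can be found in Horn and Johnson [18].

**Lemma 7.** For all $S\subseteq V$,
$$\mathrm{cut}(S)\le\mathsf{MI}(S)\le u+\tfrac12\,\mathrm{cut}(S).$$

*Proof.* Let $D$ be the diagonal matrix with entries $1$ on $S$ and $-1$ elsewhere. The matrix $(I+DK)(\Sigma+I)$ has the rows of $2\Sigma$ on $S$ and the rows of $2I$ elsewhere. So $\det(I+DK)=2^n\det\Sigma_S/\det(I+\Sigma)$. Multiplying by the same identity for $V\setminus S$ gives
$$2\,\mathsf{MI}(S)=2u+\ln\det\big(I-(DK)^2\big).\tag{4}$$
Write $K=A+B$, where $A$ consists of the two diagonal blocks for $S$ and $V\setminus S$. Then $DKD=A-B$ and $\|B\|_F^2=\mathrm{cut}(S)$.

*(Upper bound.)* Every eigenvalue $\mu=x+\mathrm iy$ of $DK$ satisfies $x^2+y^2<1$. Hence
$$|1-\mu^2|^2=(1+y^2)^2-x^2(2-2y^2-x^2)\le(1+y^2)^2,$$
and so $\ln|1-\mu^2|\le y^2$. By Schur triangularization, the sum of $y^2$ over all eigenvalues is at most the squared Frobenius norm of the skew-symmetric part of $DK$. This part is $DB$. So the last term of (4) is at most $\mathrm{cut}(S)$.

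*(Lower bound.)* Let $P=I-A^2$, so that $0\prec P\preceq I$. Since $(DK)^2=(A-B)(A+B)$, the symmetric part of $I-(DK)^2$ is $P+B^2$. Adding a real skew-symmetric matrix to a positive definite one does not decrease the determinant. Thus
$$\det\big(I-(DK)^2\big)\ge\det(P+B^2).$$
The block-diagonal part of $I-K^2$ is $P-B^2$. It is positive definite, and Fischer's inequality gives $\det(I-K^2)\le\det(P-B^2)$.

Let $\lambda_j\in[0,1)$ be the eigenvalues of $P^{-1/2}B^2P^{-1/2}$. Then (4) yields
$$2\,\mathsf{MI}(S)\ge\sum_j\ln\frac{1+\lambda_j}{1-\lambda_j}\ge2\operatorname{tr}(P^{-1}B^2)\ge2\operatorname{tr}B^2=2\,\mathrm{cut}(S).\qquad∎$$

### 5.2 Attaining the additive term.

Rescaling the variables changes $K$ and $u$, but not $\mathsf{MI}$. Replacing $\Sigma_{ij}$ by $e^{(t_i+t_j)/2}\Sigma_{ij}$ turns $u$ into
$$u(t)=\ln\sum_{S\subseteq V}\det\Sigma_S\,\exp\Big(\sum_{i\in S}t_i-\frac12\sum_{i\in V}t_i\Big)-\ln\big(2^n\sqrt{\det\Sigma}\big).$$
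This function is strictly convex and tends to infinity with $\|t\|$. We call $\Sigma$ *balanced* if its minimum is at $t=0$. The $i$-th partial derivative at $0$ is $K_{ii}/2$, so a balanced matrix has $K_{ii}=0$ for all $i$.

Scalings of this kind are used for determinant maximization by Nikolov and Singh [20] and by Anari and Oveis Gharan [1]. We need two known results. A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary parts.

**Theorem 4 (Anari and Oveis Gharan [1, Theorem 1.1], with $\alpha=1/2$).** Let $p(y)=\sum_Sp_Sy^S$ and $q(y)=\sum_Sq_Sy^S$ be stable multilinear polynomials in $n$ variables with non-negative coefficients. Then
$$\sum_Sp_Sq_S\ge2^{-n}\,\inf_{y>0}\frac{p(y)}{\prod_i\sqrt{y_i}}\;\inf_{y>0}\frac{q(y)}{\prod_i\sqrt{y_i}}.$$

**Theorem 5 (Chen and Liu [8, Corollary C.13]).** There is a fully polynomial randomized approximation scheme for $\sum_S\det A_S\det B_S$, where $A$ and $B$ are rational positive semidefinite matrices with the same index set.

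**Lemma 8.** Let $u^*=\min_tu(t)$ and $0<\eta<1$. With high probability, a set $S$ with $\mathsf{MI}(S)\ge u^*-\eta$ can be found in time polynomial in the input size and $1/\eta$.

*Proof.* Let $p_S=\det\Sigma_S$ and $q_S=\det\Sigma_{V\setminus S}$. The corresponding polynomials are
$$p(y)=\det\Sigma\cdot\det(\Sigma^{-1}+\operatorname{diag}y),\qquad q(y)=\det(\Sigma+\operatorname{diag}y).$$
Both are stable [1, Fact 2.1]. The substitution $y_i\mapsto1/y_i$ shows that the two infima in Theorem 4 agree. Their common value is $2^ne^{u^*}\sqrt{\det\Sigma}$. Therefore
$$2^{-n}\sum_Se^{2\,\mathsf{MI}(S)}\ge e^{2u^*}.$$

By Jacobi's identity, $e^{2\,\mathsf{MI}(S)}=\det\Sigma_S\,\det(\Sigma^{-1})_S$. If some elements are fixed inside or outside $S$, the remaining sum has the form of Theorem 5, up to a known factor. To see this, delete the excluded indices and take Schur complements with respect to the included ones.

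We fix the elements one at a time. At each step we estimate the two conditional averages within a factor $e^{\pm\eta/n}$, and we choose the larger estimate. The true average drops by a factor of at most $e^{2\eta/n}$ per step. The final set thus satisfies $e^{2\,\mathsf{MI}(S)}\ge e^{2u^*-2\eta}$. ∎

### 5.3 The approximation guarantee.

**Theorem 6.** There is a randomized polynomial-time algorithm that, given a rational positive definite matrix $\Sigma$, finds with high probability a set $S$ with
$$\mathsf{MI}(S)\ge0.637\,\max_{C\subseteq V}\mathsf{MI}(C).$$

*Proof.* Let $K$, $\mathrm{cut}$ and $u=u^*$ refer to the balanced rescaling of $\Sigma$, and let $\eta=10^{-5}$. We compute three sets.

1. A cut of at least $0.878$ times the maximum weight, by the algorithm of Goemans and Williamson [16].
2. A cut of at least half the total weight, by the greedy algorithm. Since $K$ has zero diagonal, this cut weighs at least $\frac12\operatorname{tr}K^2$.
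3. A set with $\mathsf{MI}(S)\ge u-\eta^2$, by Lemma 8.

We return the set with the largest mutual information, and we call this value $\mathrm{ALG}$.

We claim that $\mathrm{ALG}\ge(1-2\eta)u$. If $u\ge\eta$, the third set shows this. Otherwise $\|K\|^2\le2u<2\eta$. The inequality $-\ln(1-x)\le x/(1-x)$ then gives $(1-2\eta)u\le\frac12\operatorname{tr}K^2$. So the second set shows the claim, by the lower bound in Lemma 7.

The same lower bound gives $\mathrm{ALG}\ge0.878\max_S\mathrm{cut}(S)$. The upper bound in Lemma 7 now yields
$$\mathrm{OPT}\le u+\frac12\max_S\mathrm{cut}(S)\le\Big(\frac1{1-2\eta}+\frac1{2\cdot0.878}\Big)\mathrm{ALG}\le\frac{\mathrm{ALG}}{0.6371}.$$

It remains to account for finite precision. Let $\ell$ be the input size. All principal minors of $\Sigma$ lie between $2^{-\mathrm{poly}(\ell)}$ and $2^{\mathrm{poly}(\ell)}$. So the minimizer of $u(t)$ lies in a box of polynomial radius.

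On this box, the Hessian of $u(t)$ is the covariance matrix of a distribution on $\{0,1\}^n$ that gives each point probability at least $2^{-\mathrm{poly}(\ell)}$. Its eigenvalues are therefore at least $2^{-\mathrm{poly}(\ell)}$. Hence the ellipsoid method finds the minimizer, and with it $K$, to any polynomial number of bits in polynomial time. Finally, $\mathrm{OPT}$ is either zero or at least $2^{-\mathrm{poly}(\ell)}$. The gap between $0.6371$ and $0.637$ thus absorbs the rounding errors. ∎

## 6 Conclusions

For unconstrained non-negative submodular maximization, comparisons give the same approximation threshold as function values, and linearly many of them suffice for any fixed accuracy. The ratio $1/3$ in [14] is therefore not a limit of comparison-based selection. It is the limit of the (1+1) EA from a worst-case start.

We do not know whether $\mathrm{poly}(n,1/\varepsilon)$ comparisons suffice, or whether comparisons are as strong as values under a matroid constraint. For the mutual information, it remains open whether the ratio $1-1/e$ can be reached under every cardinality constraint.
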